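# Per-Unit Synthetic Design: An Optimal Approximation Algorithm from Random Spanning Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the per-unit synthetic design problem of Doudchenko et al. (2021). Given a panel of pre-treatment outcomes, the task is to choose $K$ units to treat so that each is close to a convex combination of the untreated units. We show that the objective is NP-hard to approximate within a factor $K^{1-\varepsilon}$, and that this obstacle disappears once a small fraction of the treated units may be given up. For every panel and every $\eta\in(0,1)$, a polynomial-time algorithm selects $(1-\eta)K$ units, *each* of which has error at most $24/\eta$ times the *average* error of the best design with $K$ units. Achieving any factor below $1/\eta$ is NP-hard. For randomized designs evaluated on average we attain $1+1/\eta$, which locates the threshold to within an additive one. The guarantees require no factor model and do not depend on the number of units, the number of periods, or the conditioning of the data. The algorithm reads the solution of a convex program as a Markov chain and takes the roots of random spanning forests as the controls.

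## 1 Introduction

Experiments on states, cities or media markets involve few units, and those units differ a great deal. Researchers often want to know the effect of the treatment in each place that receives it. The synthetic-control method (Abadie et al., 2010) estimates such an effect by comparing the treated unit to a weighted average of untreated units with a similar history. It is credible only when a good weighted average exists. In an experiment, whether one exists depends on the assignment, since every treated unit is lost as a comparison for all the others.

Doudchenko et al. (2021) proposed choosing the assignment and the weights together. Their two *global* formulations target an average effect. Their *per-unit* formulation gives each treated unit its own synthetic control, and it performed best in their simulations with heterogeneous effects. It was also the hardest to solve, and their mixed-integer programs took hours on panels of fifty units. They proved NP-hardness for the global formulations. This leaves open whether a good per-unit design can be found efficiently whenever one exists.

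This paper answers that question. If exactly $K$ units must be treated, the objective cannot be approximated within $K^{1-\varepsilon}$. If $(1-\eta)K$ units suffice, the best possible factor is of order $1/\eta$ for the root mean squared error, and hence $1/\eta^2$ for the objective itself. Our algorithm attains this order and controls the error of every treated unit. A variant produces a randomized design with prescribed treatment probabilities. A further consequence is that in any panel, any fixed fraction of the units below one half can be treated *simultaneously*, with errors within a constant factor of the average error from treating *one* unit at a time.

To our knowledge, no approximation guarantee was previously known for this problem. Abadie and Zhao (2021) study related designs and compute them by enumeration or nonconvex programming. Lu et al. (2022) solve the two-way global problem under a factor model with a unique perfectly balanced design.

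The closest algorithmic work lies outside causal inference. First, choosing data points whose convex hull approximates the others is known as archetypoid analysis (Vinué et al., 2015) or near-separable nonnegative matrix factorization (Arora et al., 2012). Our relaxation has the same constraints as the linear program of Bittorf et al. (2012). Their analysis and that of Gillis (2013) require the optimal points to be well separated from the hull of one another. Second, Blum et al. (2016) need no separation. When $k$ points achieve error $\epsilon$ on data of unit diameter, they find $O(k\epsilon^{-2/3})$ points with error $O(\epsilon^{1/3})$. Our bound is linear in the optimal error and does not involve the diameter. Finally, with unrestricted weights the problem becomes column subset selection, where volume sampling gives sharp bounds (Deshpande et al., 2006; Guruswami and Sinop, 2012). Our method is a counterpart of volume sampling that keeps the weights nonnegative.

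The random forests we use are those of Wilson (1996). Avena and Gaudillière (2018) showed that their roots form a determinantal process, and that the mean time to reach a root does not depend on the starting point. Avena et al. (2020) derived related identities for graph coarsening. Lemma 2 below is an adaptation of these facts. What we add is their use for rounding, with an accounting that loses no multiplicative factor in the number of controls, together with the matching hardness results.

Section 2 states the problem and Section 3 relaxes it. Section 4 gives the algorithm and its guarantees, and Section 5 shows that they are tight. Section 6 discusses applied use and Section 7 concludes. All proofs are in the supplementary materials.

## 2 Setting

The researcher observes $N$ units for $T$ periods. Let $Y_i\in\mathbb R^T$ be the history of unit $i$, and fix a penalty $\lambda\ge0$. For $w\in\mathbb R_+^N$ define

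$$
c_i(w)=\Bigg(\frac1T\Big\|\sum_{j}w_j(Y_i-Y_j)\Big\|^2+\lambda\|w\|^2\Bigg)^{1/2}.
$$

When the weights sum to one, this is the penalized error of the synthetic control $\sum_jw_jY_j$ for unit $i$. If the set $I$ is treated, the *error* of $i\in I$ is

$$
e_i(I)=\min\Big\{c_i(w):\ w\ge0,\ \sum_jw_j=1,\ w_j=0\text{ for all }j\in I\Big\}.
$$

Removing a unit from $I$ never increases the errors of the others. We write $D_i$ for the indicator of $i\in I$.

The per-unit problem is to minimize

$$
J(I)=\frac1{|I|}\sum_{i\in I}e_i(I)^2\qquad\text{subject to }|I|=K, \tag{per-unit}
$$

where $1\le K<N$. Let $J_K^*$ be its optimal value. We also use the mean error and its optimum,

$$
\bar e(I)=\frac1{|I|}\sum_{i\in I}e_i(I),\qquad \mathrm{OPT}_K=\min_{|I|=K}\bar e(I).
$$

Since $\bar e(I)\le J(I)^{1/2}\le\max_{i\in I}e_i(I)$, a bound on the largest error in terms of $\mathrm{OPT}_K$ is a guarantee for all three criteria at once.

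All inputs are rational, and the panel is otherwise arbitrary. The symbol $\xi\in(0,1)$ denotes a numerical tolerance. By *polynomial time* we mean expected time polynomial in the input length and $\log(1/\xi)$.

## 3 Convex formulation

Replace $D_i$ by a fraction $x_i$, and let $q_{ij}$ stand for $D_i$ times the weight that $i$ puts on $j$. With $q_i=(q_{i1},\dots,q_{iN})$, we solve

$$
\begin{aligned}
\min_{x,q}\quad&\sum_{i=1}^Nc_i(q_i)\\
\text{s.t.}\quad&0\le q_{ij}\le1-x_j,\quad q_{ii}=0,\quad \sum_jq_{ij}=x_i\quad\text{for all }i,j,\\
&\sum_ix_i=K.
\end{aligned}\tag{relaxation}
$$

This is a second-order cone program. Every design with $K$ treated units gives a feasible point, so the optimal value is at most $K\cdot\mathrm{OPT}_K$. Standard convex optimization (Grötschel et al., 1988) therefore finds, in polynomial time, a feasible $(x,q)$ and rational numbers $\rho_i$ such that

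$$
\rho_i\ge c_i(q_i),\qquad \rho_i\ge\frac{\xi}{2N},\qquad Z:=\sum_i\rho_i\le K(\mathrm{OPT}_K+\xi).\tag{1}
$$

After rounding, a treated unit may still have weight on other treated units. We repair this by substitution: replace each treated donor by its own synthetic control, and repeat. To describe the result, let

$$
L=\operatorname{diag}(x)-q,
$$

and let $L_I$ be its principal submatrix on $I$. If $\det L_I>0$, define

$$
G^I=L_I^{-1},\qquad H^I_{ij}=\sum_{l\in I}G^I_{il}\,q_{lj}\quad(i\in I,\ j\notin I),\qquad a^I=G^I\rho_I,\tag{2}
$$

with all other entries set to zero.

Consider a continuous-time Markov chain that jumps from $i$ to $j$ at rate $q_{ij}$ and accumulates cost at rate $\rho_i$ while at $i$. Started from $i$, it first leaves $I$ at a unit with distribution $H^I_i$, after accumulating expected cost $a_i^I$. Lemma 1 shows that $H_i^I$ is a valid weight vector and that

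$$
e_i(I)\le a_i^I.
$$

The design problem thus reduces to finding a small set of controls that the chain reaches cheaply from everywhere.

## 4 Design

Given a set of units $U$ and positive numbers $\kappa_j$, draw $I\subseteq U$ with probability

$$
\mu_U(I)\ \propto\ \det(L_I)\prod_{j\in U\setminus I}\kappa_j,\tag{3}
$$

where the empty determinant is one. By the matrix-tree theorem, the units outside $I$ are the roots of a random spanning forest of the weighted graph $q$.

We take $\kappa_j=\rho_j/\theta$ for a scale $\theta>0$. If the graph has no cycles, each unit independently becomes a control with probability $\rho_j/(\rho_j+\theta x_j)$, so poorly fitted units tend to be controls. The determinant handles cycles. A group of units that rely only on one another has determinant zero, and so it always retains a control.

**Forest rounding.** Start with $U=\{1,\dots,N\}$ and $\theta=\theta_0$. While $U$ is nonempty:

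1. Draw $I$ from $\mu_U$ with $\kappa=\rho/\theta$. Make the units of $U\setminus I$ controls.
2. Treat the units $i\in I$ with $a_i^I\le4\theta$.
3. Replace $U$ by $\{i\in I:a_i^I>4\theta\}$ and halve $\theta$.

To obtain $K'$ treated units, set $\theta_0=3Z/(K-K'+1)$. Rerun the procedure until it treats at least $K'$ units, and turn any surplus into controls.

**Theorem 1.** *For every panel and all integers $1\le K'\le K<N$, forest rounding returns in polynomial time a set $I$ of exactly $K'$ units such that*

$$
\max_{i\in I}e_i(I)\le\frac{24K}{K-K'+1}\,(\mathrm{OPT}_K+\xi).
$$

*In particular, for $K'=\lceil(1-\eta)K\rceil$ with $\eta\in(0,1)$,*

$$
J(I)^{1/2}\le\frac{24}{\eta}\Big((J_K^*)^{1/2}+\xi\Big).
$$

The error bound holds on every run; randomness affects only which set is returned and how long that takes. The difficult part of the proof is the count. The relaxation uses $N-K$ controls, and losing even a factor of two in this number could leave no unit to treat. The proof charges each control either to the capacities $1-x_j$, using each at most once, or to an excess term whose mean is proportional to $Z/\theta_0$.

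The benchmark can also be replaced by a familiar diagnostic. Let $\bar\ell=N^{-1}\sum_ie_i(\{i\})$ be the average leave-one-out error, obtained by fitting each unit with all the others.

**Corollary 1.** *For every panel and every integer $1\le K'\le(1-\eta)N/2$, one can find in polynomial time $K'$ units that can be treated together, each with error at most $24(\bar\ell+\xi)/\eta$.*

The fraction one half cannot be raised. Take $\lambda=0$ and place the units in identical pairs at the vertices of a simplex. Then $\bar\ell=0$, but treating more than half of the units means treating both members of some pair, and their errors are positive. The same example shows that random assignment has no comparable guarantee. If a fraction $p$ of the units is treated at random, about a fraction $p$ of the treated units lose their twin.

A single draw from (3), followed by random thinning, gives better constants on average. It can also match given treatment probabilities.

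**Theorem 2.** *Let $\eta\in(0,1)$.*

*(a) One can sample in polynomial time a set $I$ such that*

$$
\mathbb E|I|\ge(1-\eta)K\qquad\text{and}\qquad
\frac{\mathbb E\sum_{i\in I}e_i(I)}{\mathbb E|I|}\le\Big(1+\frac1\eta\Big)(\mathrm{OPT}_K+\xi).
$$

*(b) Suppose some randomized design treats each unit $i$ with probability $x_i$, and gives it expected error at most $r$ conditional on being treated. Given only the panel and $x$, one can sample in polynomial time a design such that*

$$
\mathbb P(D_i=1)=(1-\eta)x_i,\qquad
\mathbb E[e_i(I)\mid D_i=1]\le\Big(\frac2\eta-1\Big)(r+\xi)\quad\text{if }x_i>0,
$$

*and $\operatorname{Cov}(D_i,D_j)\le0$ for $i\ne j$.*

## 5 Hardness results

Giving up treated units is necessary, and so is the dependence on $\eta$.

**Theorem 3.** *Fix $\lambda\ge0$.*

*(a) For every $\zeta\in(0,1)$, given a panel, an integer $K\ge N/4$ and a number $r>0$, it is NP-hard to distinguish between the following cases:*

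- *some set $I$ of $K$ units has $\max_{i\in I}e_i(I)\le r$;*
- *every nonempty proper subset $I$ has $\displaystyle\bar e(I)\ge\frac{r}{(1-|I|/K)_++\zeta}$.*

*(b) For every $\varepsilon\in(0,1)$, it is NP-hard to approximate either $J_K^*$ or $\mathrm{OPT}_K$ within a factor $K^{1-\varepsilon}$.*

Assume $\mathrm{NP}\ne\mathrm{RP}$. By part (a), no polynomial-time algorithm that treats $(1-\eta)K$ units can guarantee a constant factor below $1/\eta$ for the mean, root mean squared or largest error. Theorem 1 is therefore optimal up to the constant 24 for each of these criteria. The same lower bound applies to designs evaluated as in Theorem 2(a), as we check in Section A.5. For those designs the best factor lies between $1/\eta$ and $1+1/\eta$.

When $K'=K$, Theorem 1 approximates the mean error within $24K$, and part (b) shows that this exponent cannot be improved.

Part (a) also measures the computational cost of convex weights. For $\lambda=0$, $K\ge N/4$ and $\eta\le1/2$, the result of Guruswami and Sinop (2012) gives a factor $O(1/\eta)$ for the squared error with unrestricted weights. With convex weights the best factor is of order $1/\eta^2$.

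## 6 Practice

**Running the algorithm.** The computation consists of one cone program, determinants and linear systems. Once the treated set is chosen, the weights are refitted by ordinary synthetic control. The value of the relaxation is a lower bound on $K\cdot\mathrm{OPT}_K$, so the researcher can certify the quality of the design on the panel at hand. Adding the constraint $x_i=0$ keeps unit $i$ out of treatment. If the number of treated units cannot be changed, it plays the role of $K'$, and the comparison is with a slightly larger experiment.

**Errors in the experimental period.** Take $\lambda=0$. Let $\Sigma$ be the second-moment matrix of the untreated outcomes in the experimental period, conditional on the past, and put $\gamma=\max_{i,j}|\Sigma_{ij}-Y_i^\top Y_j/T|$. Each unit-level contrast has $\ell_1$ norm two, so its true and fitted root mean squared errors differ by at most $2\sqrt\gamma$. Let $R^*$ be the smallest average of the true root mean squared errors over all designs with $K$ treated units and convex weights. By Theorem 1, each of our $\lceil(1-\eta)K\rceil$ effect estimates has root mean squared error at most

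$$
\frac{24}{\eta}\big(R^*+2\sqrt\gamma+\xi\big)+2\sqrt\gamma,
$$

however heterogeneous the effects are. If the periods are independent and identically distributed with bounded outcomes, Hoeffding's inequality gives $\gamma=O_P(\sqrt{\log N/T})$.

**Population effects.** An optimized design usually estimates effects only for the units it selects. Theorem 2(b) gives known treatment probabilities. When all are positive, inverse-probability weighting of the true unit-level effects is unbiased for the population average effect, so only the synthetic-control errors can contribute bias. In this version the relaxation splits into $N$ separate synthetic-control problems with capped weights.

**Other measures of fit.** The rounding argument uses only the triangle inequality, so the histories may be compared in any norm that can be optimized efficiently. With $\lambda=0$, Theorem 1 is then a statement about point sets. If the distances from $N$ points to the convex hull of some $k$ of them sum to $E$, one can find $k+s$ of the points whose hull is within $24E/(s+1)$ of every point, up to the numerical tolerance.

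## 7 Conclusion

The per-unit design problem is highly inapproximable as stated. After giving up a fraction $\eta$ of the treated units, it can be solved for every panel to within a factor of order $1/\eta$ in the errors, and no better.

Two gaps remain. The best constant in Theorem 1 lies between 1 and 24. When exactly $K$ units must be treated, the exponent is settled for the mean error, but for the squared objective $J$ our bounds are $K^{1-\varepsilon}$ and $O(K^2)$. All of our guarantees are worst-case, and we have not evaluated the algorithm on data.

## A Supplementary materials

Throughout, $y_j=1-x_j$, and $v(B)=\sum_{j\in B}v_j$ for a vector $v$. Inequalities between vectors or matrices are entrywise.

For positive $\kappa$, the matrix

$$
A_U=L_U+\operatorname{diag}(\kappa_U)
$$

has nonpositive off-diagonal entries and is strictly diagonally dominant by rows, with positive diagonal. Hence its determinant is positive, and its inverse is nonnegative by the Neumann series. Letting $\kappa\downarrow0$ shows that every $L_I$ has nonnegative determinant and nonnegative adjugate. In particular, $G^I\ge0$ whenever it is defined.

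### A.1 Substituting synthetic controls

**Lemma 1.**

*(a) If $\det L_I>0$ and $i\in I$, then $H_i^I$ is a probability vector supported outside $I$, and $c_i(H_i^I)\le a_i^I$.*

*(b) Let $w$ be a probability vector on the disjoint union of two sets $C$ and $E$. Suppose that each $j\in E$ has a probability vector $w^j$ on $C$ with $c_j(w^j)\le b$, where $b\ge0$. Then $w'=w|_C+\sum_{j\in E}w_jw^j$ is a probability vector on $C$, and $c_i(w')\le c_i(w)+b$.*

*Proof.* Write $z_i(w)=\sum_jw_j(Y_i-Y_j)$. Then $c_i(w)$ is the value at $(z_i(w),w)$ of the seminorm $(\|z\|^2/T+\lambda\|w\|^2)^{1/2}$. This seminorm does not increase when coordinates of its second argument are set to zero.

(a) Let $C$ be the complement of $I$. The rows of $L$ sum to zero, so $L_I\mathbf 1=q_{IC}\mathbf 1$. Thus $H^I=G^Iq_{IC}$ is nonnegative with unit row sums.

The rows of $L_IY_I-q_{IC}Y_C$ are the vectors $z_l(q_l)$ for $l\in I$. Multiplying by $G^I$ gives

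$$
\big(z_i(H_i^I),\,H_i^I\big)=\sum_{l\in I}G^I_{il}\,\big(z_l(q_l),\,q_l|_C\big).
$$

The triangle inequality yields $c_i(H_i^I)\le\sum_lG^I_{il}\rho_l=a_i^I$.

(b) Apply the triangle inequality to

$$
\big(z_i(w'),w'\big)=\big(z_i(w),w|_C\big)+\sum_{j\in E}w_j\big(z_j(w^j),w^j\big).\qquad\blacksquare
$$

### A.2 Random forests

Expanding the determinant along the added diagonal gives the normalizing constant of (3):

$$
\det A_U=\sum_{I\subseteq U}\det(L_I)\prod_{j\in U\setminus I}\kappa_j.\tag{4}
$$

This identity holds for any matrix $L$. It also lets us sample from $\mu_U$. To force $j$ into $I$, set $\kappa_j=0$. To force $j$ out of $I$, delete it from $U$ and multiply by $\kappa_j$. Every conditional probability is therefore a ratio of determinants, and the units can be decided one at a time in polynomial time.

**Lemma 2.** *Let $I\sim\mu_U$, $R=U\setminus I$ and $p_j=\mathbb P(j\in I)$. For $j\in R$ put*

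$$
s_j=x_j-\sum_{l\in I}q_{jl}H^I_{lj}.
$$

*Then for every $j\in U$:*

1. *$1-p_j=\kappa_j(A_U^{-1})_{jj}$ and $p_j\le x_j/(\kappa_j+x_j)$.*
2. *$\mathbb E\,G^I\le A_U^{-1}$.*
3. *$s_j\ge0$ and $\mathbb E[s_j\mathbf 1\{j\in R\}]\le\kappa_jp_j$.*

*If in addition $\rho=\theta\kappa$, then:*

4. *$\mathbb E\,a_j^I\le\theta$.*
5. *$\mathbb E\big[\mathbf 1\{j\in R\}\sum_lq_{jl}a_l^I\big]\le\theta\kappa_jp_j$.*

*Proof.* Let $V=U\setminus\{j\}$.

*Part 1.* By (4), $1-p_j=\kappa_j\det A_V/\det A_U=\kappa_j(A_U^{-1})_{jj}$. The Schur complement formula gives

$$
\frac{\det A_U}{\det A_V}=\kappa_j+b_j,\qquad b_j:=x_j-q_{jV}A_V^{-1}q_{Vj}\le x_j.
$$

Hence $p_j=b_j/(\kappa_j+b_j)\le x_j/(\kappa_j+x_j)$. We record for later that

$$
(1-p_j)\,b_j=\kappa_jp_j.\tag{5}
$$

*Part 2.* Differentiating (4) with respect to the $(l,i)$ entry of $L$ gives

$$
\operatorname{adj}(A_U)_{il}=\sum_{I\ni i,l}\operatorname{adj}(L_I)_{il}\prod_{j\in U\setminus I}\kappa_j.
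$$

All terms are nonnegative. Discard those with $\det L_I=0$ and divide by $\det A_U$.

*Part 3.* By the Schur complement formula, $s_j=\det L_{I\cup\{j\}}/\det L_I\ge0$. Hence $\mu_U(I)s_j=\kappa_j\mu_U(I\cup\{j\})$. Sum over the sets $I\not\ni j$ of positive probability.

*Part 4.* Since $A_U\mathbf 1\ge\kappa_U$, part 2 gives $\mathbb E\,a^I\le\theta A_U^{-1}\kappa_U\le\theta\mathbf 1$.

*Part 5.* Conditional on $j\in R$, the set $I$ has law $\mu_V$. By part 2 applied to $V$, the expectation in question is at most

$$
(1-p_j)\,\theta\,q_{jV}A_V^{-1}\kappa_V.
$$

Now $A_V\mathbf 1\ge\kappa_V+q_{Vj}$, so $A_V^{-1}(\kappa_V+q_{Vj})\le\mathbf 1$. Multiplying by $q_{jV}$ gives $q_{jV}A_V^{-1}\kappa_V\le b_j$. The claim follows from (5). $\blacksquare$

### A.3 Proof of Theorem 1

We prove a statement about any feasible point of the relaxation, in which $K=\sum_ix_i$ need not be an integer. Let $\rho_i\ge c_i(q_i)$ be positive with sum $Z$. We show that for every positive integer $K'\le K$, forest rounding returns $K'$ units with

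$$
\max_{i\in I}e_i(I)\le\frac{24Z}{K-K'+1}.\tag{6}
$$

Theorem 1 then follows from (1). Its last assertion uses $K-\lceil(1-\eta)K\rceil+1>\eta K$ and $\mathrm{OPT}_K\le(J_K^*)^{1/2}$.

Number the rounds $k=0,1,\dots$. Round $k$ starts from $U_k$, uses $\theta_k=2^{-k}\theta_0$, and draws $I_k$. It makes $R_k=U_k\setminus I_k$ controls and treats $I_k\setminus U_{k+1}$.

**Termination.** By Lemma 2(4) and Markov's inequality, each unit of $U_k$ passes to $U_{k+1}$ with conditional probability at most $1/4$. Therefore

$$
\mathbb E\,\rho(U_k)\le4^{-k}Z.\tag{7}
$$

In particular, $\mathbb P(U_k\ne\emptyset)\le4^{-k}Z/\min_i\rho_i$. So a run ends almost surely and takes polynomial time.

**The errors.** We show by induction that each unit treated in round $k$ has a probability vector on $R_0\cup\dots\cup R_k$ of cost at most $4(\theta_0+\dots+\theta_k)$.

By Lemma 1(a), such a unit has a probability vector of cost at most $4\theta_k$ supported outside $I_k$. Every unit outside $I_k$ either lies in $R_0\cup\dots\cup R_k$ or was treated in an earlier round. Lemma 1(b) replaces the latter units by their own weights, which completes the induction.

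All errors are thus at most $8\theta_0$, which is the right side of (6).

**The number of controls.** Fix a round, and write $H$, $a$ and $s_j$ for the quantities associated with $I_k$. For each $j\in R_k$, the definition of $s_j$ gives

$$
1=y_j+s_j+\sum_{l\in I_k\setminus U_{k+1}}q_{jl}H_{lj}+\sum_{l\in U_{k+1}}q_{jl}H_{lj}.
$$

We sum this over $j\in R_k$ and bound the two sums differently.

- For $l\in I_k\setminus U_{k+1}$, we use $q_{jl}\le y_l$ and $\sum_{j\in R_k}H_{lj}\le1$.
- For $l\in U_{k+1}$, we use $H_{lj}\le1\le a_l/(4\theta_k)$.

The result is

$$
|R_k|\le y(U_k\setminus U_{k+1})+X_k,\qquad
X_k:=\sum_{j\in R_k}\Big(s_j+\frac1{4\theta_k}\sum_lq_{jl}a_l\Big)\ge0.
$$

By parts 3 and 5 of Lemma 2, $\mathbb E[X_k\mid U_k]\le\frac54\rho(U_k)/\theta_k$. With (7), the total $X=\sum_kX_k$ satisfies

$$
\mathbb E X\le\frac54\cdot\frac Z{\theta_0}\sum_{k\ge0}2^{-k}=\frac56\,(K-K'+1).
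$$

The sets $U_k\setminus U_{k+1}$ partition the units, and $\sum_jy_j=N-K$. So there are at most $N-K+X$ controls and at least $K-X$ treated units.

By Markov's inequality, $X<K-K'+1$ with probability at least $1/6$. On this event the number of treated units is an integer greater than $K'-1$. At most six runs are therefore needed on average. Dropping surplus treated units does not increase any error. $\blacksquare$

**Proof of Corollary 1.** Let $w^i$ be leave-one-out weights for unit $i$, computed to within the tolerance. Set $x_i=1/2$ and $q_i=w^i/2$. This point is feasible with $K=N/2$, and we may take $Z\le N(\bar\ell+\xi)/2$. Apply (6), noting that $K-K'+1>\eta N/2$. $\blacksquare$

### A.4 Proof of Theorem 2

In both parts we draw one set $I_0\sim\mu_U$ with $U=\{1,\dots,N\}$, and obtain $I$ by thinning it. Write $R=U\setminus I_0$, and let $H$, $a$, $s_j$ and $p_j$ refer to $I_0$. By Lemma 1(a), $e_i(I)\le a_i$ for all $i\in I$.

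**Part (a).** Take the solution in (1), and set $\theta=(1-\eta)Z/(\eta K)$ and $\kappa=\rho/\theta$. Then $\sum_j\kappa_j=\eta K/(1-\eta)$. The function $(u,v)\mapsto uv/(u+v)$ is concave and homogeneous of degree one, hence superadditive. So Lemma 2(1) gives

$$
\sum_j\kappa_jp_j\le\sum_j\frac{\kappa_jx_j}{\kappa_j+x_j}\le\frac{K\sum_j\kappa_j}{K+\sum_j\kappa_j}=\eta K.\tag{8}
$$

Retain each $l\in I_0$ with probability

$$
\pi_l=x_l+\sum_{j\in R}q_{jl}H_{lj}\le x_l+y_l=1.
$$

Then

$$
\sum_{l\in I_0}\pi_l=x(I_0)+\sum_{j\in R}(x_j-s_j)=K-\sum_{j\in R}s_j.
$$

By Lemma 2(3) and (8), $\mathbb E|I|\ge(1-\eta)K$. By parts 4 and 5 of Lemma 2 and (8),

$$
\mathbb E\sum_{i\in I}e_i(I)\le\sum_lx_l\,\mathbb Ea_l+\mathbb E\sum_{j\in R}\sum_lq_{jl}a_l\le\theta K(1+\eta).
$$

The right side equals $(1-\eta)K\cdot(1+1/\eta)\cdot Z/K$. Dividing by $\mathbb E|I|$ proves (a).

**Part (b).** Let $w^i$ be the random weights of the benchmark design, and set $q_i=\mathbb E[D_iw^i]$ under that design. Then $q_{ii}=0$ and $\sum_jq_{ij}=x_i$. Also $q_{ij}\le1-x_j$, because only controls receive weight. By convexity, $c_i(q_i)\le x_ir$.

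Minimizing each $c_i$ separately under these constraints therefore gives a feasible $q$ for which we may take $\rho_i=c_i(q_i)\le x_i(r+\xi)$.

Set every $\kappa_j$ equal to $\kappa=\eta/(1-\eta)$, and let $\Pi=\kappa A_U^{-1}$. This matrix is stochastic, since $A_U\mathbf 1=\kappa\mathbf 1$. The matrix $P=\mathrm{Id}-L$ has $P_{lj}\le y_j$ for every $l$, including $l=j$. The equation $\Pi A_U=\kappa\,\mathrm{Id}$ reads $\Pi=\eta\,\mathrm{Id}+(1-\eta)\Pi P$. Hence

$$
p_j=1-\Pi_{jj}\ge1-\eta-(1-\eta)y_j=(1-\eta)x_j.
$$

Retain each $j\in I_0$ independently with probability $(1-\eta)x_j/p_j$. This gives the stated treatment probabilities.

By Lemma 2(2),

$$
\mathbb Ea_j\le\frac{(\Pi\rho)_j}{\kappa}\le\frac{r+\xi}\kappa\Big(x_j+\sum_{l\ne j}\Pi_{jl}\Big)=\frac{r+\xi}\kappa\,(x_j+p_j).
$$

The retention probabilities do not depend on $I_0$. So the expected error of $j$ given $D_j=1$ is at most

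$$
\frac{\mathbb Ea_j}{p_j}\le\frac{r+\xi}{\kappa}\Big(\frac1{1-\eta}+1\Big)=\Big(\frac2\eta-1\Big)(r+\xi).
$$

Finally, (4) and Jacobi's identity for complementary minors give

$$
\mathbb P(i,j\in R)=\Pi_{ii}\Pi_{jj}-\Pi_{ij}\Pi_{ji}\le\mathbb P(i\in R)\,\mathbb P(j\in R).
$$

Independent thinning preserves the sign of the covariance. $\blacksquare$

### A.5 Hardness

We describe both reductions for $\lambda=0$ and omit the common factor $T^{-1/2}$, so that errors are Euclidean distances. Padding with zero periods makes this factor rational. A penalty $\lambda>0$ adds between $0$ and $\sqrt\lambda$ to each error, which becomes negligible when the data are multiplied by a large integer.

We use two known results.

*Label Cover* (Arora et al., 1998; Raz, 1998). For every $\gamma>0$ there are finite alphabets $\mathcal A$ and $\mathcal B$ for which the following problem is NP-hard. The input is a left-regular bipartite graph on $\mathcal U\cup\mathcal V$ without isolated vertices, with a map $\pi_{uv}:\mathcal A\to\mathcal B$ on each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. One must distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\gamma$.

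*Hoffman's bound* (Schrijver, 1986, Theorem 10.5, with Cramer's rule). Given an integer matrix $B$, one can compute in polynomial time a number $\Delta$ with the following property. If $Bv\le\epsilon\mathbf 1$ with $\epsilon\ge0$, then some $w$ satisfies $Bw\le0$ and $\|w-v\|_1\le\Delta\epsilon$.

**Proof of Theorem 3(a).** Fix an integer $m\ge9/\zeta$, and take a Label Cover instance with $\gamma=m^{-3}$.

*Step 1: a subspace.* We use a biased long code, as in Dinur and Safra (2005). Index $n$ coordinates by triples $(u,h,t)$, where $u\in\mathcal U$, $h:\mathcal A\to\{1,\dots,m\}$ and $t\in\{1,2\}$. Write $i^*$ for the index obtained from $i$ by changing $t$.

Consider real vectors $f_u\in\mathbb R^{\mathcal A}$, all with the same sum, and $g_v\in\mathbb R^{\mathcal B}$, such that

$$
g_v(b)=\sum_{a:\,\pi_{uv}(a)=b}f_u(a)\qquad\text{for every edge }uv\text{ and every }b.
$$

Let $\mathcal W\subseteq\mathbb R^n$ be the subspace of the resulting vectors

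$$
w_{(u,h,t)}=\sum_{a:\,h(a)=1}f_u(a).
$$

If a labeling satisfies all edges, take $f_u$ and $g_v$ to be the indicators of the labels. After rescaling, this gives a probability vector $w^*\in\mathcal W$ supported on a set $C^*$ of $n/m$ coordinates.

In the other case, we claim that every nonnegative $w\in\mathcal W$ and every set $C$ of coordinates satisfy

$$
w(C)\le\Big(\frac{|C|}n+\frac1m\Big)\|w\|_1.\tag{9}
$$

Each $f_u(a)$ is itself a coordinate of $w$, so $f_u\ge0$. Unless $w=0$, rescale so that all $f_u$ and $g_v$ are probability vectors.

Give each $u$ its most likely label under $f_u$, and give each $v$ a random label drawn from $g_v$. The edge $uv$ is then satisfied with probability at least $\max_af_u(a)\ge\|f_u\|^2$. By left-regularity, the average of $\|f_u\|^2$ over $u$ is at most $\gamma$.

A uniformly random coordinate of $w$ therefore has mean $1/m$ and variance at most $\gamma/m=m^{-4}$. So $\|w\|_1=n/m$, and $w(C)\le|C|/m+n/m^2$ by the Cauchy–Schwarz inequality. This proves (9).

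*Step 2: the panel.* Compute an integer matrix $F$ with kernel $\mathcal W$ whose rows include every functional $w\mapsto w_i-w_{i^*}$. Let $F_i$ be its $i$th column. For a large integer $\Gamma$, create for each $i$

$$
\text{an ordinary unit }(\Gamma F_i,\ m)\qquad\text{and an anchor }(m\Gamma F_i,\ 0).
$$

Set $K=n-n/m$ and $r=1$. Since $N=2n$, we have $K\ge N/4$.

*Step 3: the satisfiable case.* Treat the ordinary units outside $C^*$. For unit $i$, put weights $(1-1/m)w^*$ on the ordinary units and weight $1/m$ on anchor $i$. Since $Fw^*=0$, all coordinates match except the last, which is off by one.

*Step 4: the other case.* Suppose first that $I$ contains anchor $i$. In the coordinate given by the row $w_i-w_{i^*}$, this anchor has value $m\Gamma$ and every other unit has value at most $\Gamma$. Its error is thus at least $\Gamma$, and $\bar e(I)\ge1/\zeta$ provided $\Gamma\ge2n/\zeta$.

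Suppose now that $I$ contains only ordinary units, and let $C$ be the set of ordinary controls. Take $i\in I$ with error $e$. We may assume $e\le1/\zeta$, since otherwise this unit already meets the required bound. Let $\alpha,\beta\in\mathbb R_+^n$ be its optimal weights on ordinary units and on anchors, and put

$$
v=\alpha+m\beta-\mathbf 1_{\{i\}}.
$$

The last coordinate gives $m\|\beta\|_1\le e$, and the other coordinates give $\|Fv\|\le e/\Gamma$. We have $v_j\ge0$ for $j\ne i$, and $v_i\ge v_{i^*}-e/\Gamma\ge-e/\Gamma$.

So $v$ violates the system $Fw=0$, $w\ge0$ by at most $1/(\zeta\Gamma)$. Take $\Gamma\ge m\Delta/\zeta$, where $\Delta$ is Hoffman's constant for this system. Then some nonnegative $w\in\mathcal W$ has $\|w-v\|_1\le1/m$.

Since $\|\alpha\|_1+\|\beta\|_1=1$,

$$
v(C)\ge\|\alpha\|_1\ge1-\frac em,\qquad \sum_jv_j=(m-1)\|\beta\|_1\le e.
$$

Applying (9) to $w$ gives

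$$
1-\frac em-\frac1m\le\Big(\frac{|C|}n+\frac1m\Big)\Big(e+\frac1m\Big).
$$

Let $d=(1-|I|/K)_+$, so that $|C|/n\le d+1/m$. Rearranging,

$$
e\ge\frac{1-3/m}{d+3/m}\ge\frac1{d+\zeta},
$$

where the last step uses $m\ge9/\zeta$. This holds for every $i\in I$, and hence for $\bar e(I)$. $\blacksquare$

**Randomized designs.** Suppose Theorem 2(a) could be achieved with a constant $\varphi<1/\eta$ in place of $1+1/\eta$. Choose $\zeta\le\eta^2/2$ so small that $1/(\eta+\zeta)>\varphi$, and take $r=1$ and $\xi$ sufficiently small.

In the second case of Theorem 3(a), every set has total error at least $g(|I|)$, where

$$
g(z)=\frac{z}{(1-z/K)_++\zeta}.
$$

Let $\ell$ be the tangent to $g$ at $(1-\eta)K$. Its slope lies between $1/(\eta+\zeta)$ and $1/\zeta$. Since $g$ is convex up to $K$ and has slope $1/\zeta$ afterwards, $g\ge\ell$. So the quantity $\ell(|I|)-\sum_{i\in I}e_i(I)$ is never positive in this case.

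In the first case, the same quantity has expectation $\Omega(K)$ under the supposed algorithm, and it is always at most $O(K)$. It is therefore $\Omega(K)$ with constant probability. This distinguishes the two cases and gives $\mathrm{NP}=\mathrm{RP}$.

**Proof of Theorem 3(b).** We reduce from Exact Cover by 3-Sets, which is NP-hard (Garey and Johnson, 1979). Given $n>k\ge1$ triples in a universe of size $3k$, one must decide whether some $k$ of them cover the universe. We may assume $n\ge8$.

Let $\chi_j$ be the indicator vector of triple $j$. Put $m=n^{\lceil5/\varepsilon\rceil}$, and let $\delta_1,\dots,\delta_{n+m}$ be the standard basis of $\mathbb R^{n+m}$. Create the following units:

- for each triple $j$, a *triple unit* $(\chi_j,1,0)$ and two *anchors* $(\chi_j,0,\pm2m\delta_j)$;
- for each $t=1,\dots,m$, a *target* $(\frac1{2k}\mathbf 1,\frac12,m\delta_{n+t})$ and an *anchor* $(0,0,2m\delta_{n+t})$.

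Set $K=m+n-k$.

If a cover exists, use its triple units and all anchors as controls. Each target is matched exactly by weight $1/(2k)$ on each triple of the cover and weight $1/2$ on its own anchor. Each remaining triple unit is at distance one from the midpoint of its anchors. Both the total error and the total squared error are at most $n-k<n$.

If no cover exists, consider any set of $K$ treated units. If it contains an anchor, that anchor has error at least $m$, from its own coordinate in the last block. Otherwise the controls consist of the anchors and $k$ other units. Then at least $m-k$ targets are treated, and some element $u$ of the universe lies in none of the control triples.

For a treated target $t$, consider the linear functional that adds three terms: coordinate $u$, the middle coordinate, and $1/(2m)$ times coordinate $n+t$ of the last block. Its norm is less than two. It is at most one on every control, and it equals $1+1/(2k)$ on the target. So the target has error at least $1/(4k)$.

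Without a cover, both totals are therefore at least $(m-k)/(16k^2)$. The ratio between the two cases is at least

$$
\frac{m}{32n^3}\ge(2m)^{1-\varepsilon}\ge K^{1-\varepsilon}.\qquad\blacksquare
$$
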